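# ON THE IMPOSSIBILITY OF UNIVERSAL GLOBAL CONVERGENCE FOR DIFFERENTIAL PREDICTION-TYPE METHODS OF FINITE ORDER

Claude

*Autonomous unpublished manuscript*

## 1. STATEMENT OF THE PROBLEM

Let $\Omega\subset\mathbb R^n$ be a compact convex set with nonempty interior, and let $\Phi(v,w)$ be convex and differentiable in $w$. The equilibrium problem asks for a point

$$v^*\in\operatorname{Argmin}\{\Phi(v^*,w)\mid w\in\Omega\}.\tag{1.1}$$

In terms of $F(v)=\nabla_w\Phi(v,v)$, it reads

$$\langle F(v^*),w-v^*\rangle\ge0\quad\forall w\in\Omega.\tag{1.2}$$

Every map $F$ arises in this way, from $\Phi(v,w)=\langle F(v),w-v\rangle$, so we speak of the problem $F$.

Antipin [1] treats the construction of a method as the choice of a feedback control. For the prediction feedback

$$\dot v=\pi_\Omega(v-\alpha F(\bar u))-v,\qquad \bar u=\pi_\Omega(v-\alpha F(v)),\tag{1.3}$$

with Lipschitz $F$ and small $\alpha$, he proves convergence from every initial point under the stability condition

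$$\Phi(w,v^*)\le\Phi(w,w)\quad\forall w\in\Omega.\tag{1.4}$$

He also points out that (1.4) cannot be checked, since it involves the unknown solution. This raises the question whether a richer feedback, with more predictions or with higher derivatives, could make every such condition unnecessary.

The classical processes that dispense with it give a special role to the initial point. The global Newton method [2] starts on the boundary, the method of [3] starts at a prescribed vertex, and the processes in [4, 5] keep the initial point as a parameter.

The known negative results are of three kinds. Some concern particular families of algorithms [6], or feedbacks deprived of part of the first-order information [7, 8]. Others [9, 10] use the topology of the solution set and require uniform or stable convergence; they do not apply when the equilibrium is unique. Finally, Saari [11] excluded universally convergent discrete iterations that use finitely many derivatives. An iteration visits isolated points, at which the derivatives of $F$ can be assigned independently. Along a continuous trajectory they are linked, and a feedback can exploit this: Newton's flow, for example, never lets the direction of $F$ change. For finite games, whose whole description is available to the method, an impossibility on complexity grounds was conjectured in [12], and globally convergent polynomial-time updates are constructed in [13].

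We answer the question negatively for autonomous, memoryless, locally Lipschitz feedbacks that keep $\Omega$ invariant. They may use the derivatives of $F$ up to any fixed order, at the current point and at finitely many predicted points distinct from it. The precise class is defined in Section 2.

1. If $n\ge2$, every such feedback has a rest point or a periodic trajectory away from the solution, in some problem with exactly one equilibrium and any prescribed finite smoothness (Theorem 1).
2. If $n=2$ and the feedback stops only at equilibria, it fails for an open set of problems, from all initial points outside an arbitrarily small disc (Theorem 2).
3. If $n\ge3$, a feedback without predicted points that stabilizes the simplest quadratic saddles already fails on a nonconvex–nonconcave min-max problem (Theorem 3).

Throughout, the feedback is fixed before the problem, and no a priori bound is imposed on the derivatives of $F$. The restriction $n\ge2$ is necessary, since on an interval the process $\dot v=\pi_\Omega(v-F(v))-v$ converges for every Lipschitz $F$.

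The proof treats the derivatives of $F$ as controls and restores the relations between them by rapid oscillations, in the spirit of Gromov's convex integration [14]. The specific difficulty is that the feedback chooses the direction of motion, while the resulting curve must not cross itself.

## 2. CONTROLLED METHODS OF FINITE ORDER

Denote by $j^kF(v)=(A_0,\dots,A_k)$ the list of homogeneous terms of the Taylor polynomial of $F$ at $v$. Thus $A_0=F(v)$, and $A_i$ is a homogeneous polynomial map of degree $i$. A *feedback of finite order* is a process

$$u_0=v,\qquad u_i=U_i\big(v,F(u_0),\dots,F(u_{i-1})\big),\quad i=1,\dots,m,\tag{2.1}$$

$$\dot v=V\big(v,j^kF(u_0),\dots,j^kF(u_m)\big),\tag{2.2}$$

where $k,m\ge0$ and the maps $U_i,V$ do not depend on the problem. We make three assumptions.

(a) The maps $U_i,V$ are defined and locally Lipschitz for $v\in\Omega$ and all values of the other arguments with $F(u_0)\ne0$.

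(b) The values of $U_i$ lie in $\Omega$, and the value of $V$ lies in the closed tangent cone to $\Omega$ at $v$.

(c) If $v\in\operatorname{int}\Omega$ and $F(u_0)\ne0$, then $U_i\ne v$.

Nothing is required at the zeros of $F$. Process (1.3) is an example with $k=0$ and $m=1$. Projected regularized Newton flows and their higher-order variants are examples with $m=0$. A rest point of (2.2) is called *false* if it is not an equilibrium.

Fix $v^*\in\operatorname{int}\Omega$ and the model problem $F_0(v)=v-v^*$. Call $F$ *normal* if it equals $F_0$ outside a compact subset of $\operatorname{int}\Omega$, has exactly one zero, and is strongly monotone near that zero. The zero is then the only solution of (1.2).

**Lemma 1.** *Let $\Gamma\subset\mathbb R^n$ be compact, and let $F_1,F_2\in C^r(\mathbb R^n;\mathbb R^n)$, $r\le\infty$, have restrictions to $\Gamma$ that are homotopic in $\mathbb R^n\setminus\{0\}$. For every neighborhood $O$ of $\Gamma$, there is $F\in C^r$ that equals $F_2$ near $\Gamma$, equals $F_1$ outside $O$, and has the same zeros as $F_1$.*

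**Proof.** Subtract $(1-s)F_1+sF_2$ from the homotopy. Extend the difference by Tietze's theorem and approximate it by a smooth map vanishing for $s=0,1$. This gives a $C^r$ homotopy $H$ from $F_1$ to $F_2$ with no zeros on $O'\times[0,1]$, for some neighborhood $O'\subset O$ of $\Gamma$. Put $F(v)=H(v,\chi(v))$, where $\chi$ is a smooth cutoff supported in $O'$ and equal to $1$ near $\Gamma$. □

Let $V^0(v,A)$ be the right-hand side of (2.2) when the data at $u_0$ are $A=(A_0,\dots,A_k)$ and the data at $u_1,\dots,u_m$ are those of $F_0$. This function is locally Lipschitz for $A_0\neq0$.

**Lemma 2.** *Let $n\ge2$, and suppose that no normal $C^\infty$ problem has a false rest point. Then $V^0(v,A)\ne0$ for $v\in\operatorname{int}\Omega$ and $A_0\ne0$. Moreover, with $W=V^0/|V^0|$, the map $e\mapsto W(v^*,e,0,\dots,0)$ of the unit sphere into itself has degree $(-1)^n$.*

**Proof.** Suppose that $V^0(v,A)=0$. By (c), some closed ball $B\subset\operatorname{int}\Omega$ centered at $v$ contains none of the corresponding points $u_1,\dots,u_m$. A $C^1$-small smooth change of $F_0$ inside $B$ gives a strongly monotone $F_1$ with $F_1(v)\ne0$. Since $\mathbb R^n\setminus\{0\}$ is connected, Lemma 1 with $\Gamma=\{v\}$ gives a normal $F$ with $j^kF(v)=A$ and $F=F_0$ outside $B$. Then $v$ is a false rest point, a contradiction.

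Consequently, the field $X(v)=V^0(v,j^kF_0(v))$ has no zeros in $\operatorname{int}\Omega\setminus\{v^*\}$, and by hypothesis it has none on $\partial\Omega$. At a boundary point, $X(v)$ lies in the tangent cone and $v^*-v$ lies in its interior. Their convex combinations do not vanish. Hence $X$ has degree $(-1)^n$ on $\partial\Omega$, and also on a small sphere $v=v^*+\rho e$.

On that sphere, deform $v$ to $v^*$, the value $A_0=\rho e$ to $e$, and the higher terms to zero. The function $V^0$ does not vanish during this deformation, so the degree is preserved. □

## 3. CLOSED TRAJECTORIES WITH FREE DERIVATIVES

Along a curve $v(t)$, the Taylor terms of a smooth map $\mathbb R^n\to\mathbb R^q$ satisfy

$$\dot A_i=\partial_{\dot v}A_{i+1},\tag{3.1}$$

where $\partial_w$ is the derivative of a polynomial in the direction $w$. We first construct a closed trajectory without these relations and then impose them one at a time.

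In this section and the next, $P_i$ is the space of homogeneous polynomial maps $\mathbb R^n\to\mathbb R^q$ of degree $i$, equipped with a Euclidean norm. Fix $d\in\{0,1\}$ and an integer $r>d$. Let $W(v,A)$ be any locally Lipschitz unit vector defined for

$$v\in\operatorname{int}\Omega,\qquad A=(A_0,\dots,A_r),\quad A_i\in P_i,\quad A_d\ne0.$$

The main case is $q=n$, $d=0$. Saddle problems will require $q=1$, $d=1$.

For $d\le j\le r$, consider the control system

$$\dot v=\sigma W(v,A),\qquad \dot A_i=\partial_{\dot v}A_{i+1}\quad(0\le i<j).\tag{$S_j$}$$

Its state is $\xi=(v,A_0,\dots,A_{j-1})$. Its controls are the speed $\sigma>0$ and $a=(A_j,\dots,A_r)$.

A *closing family* for $(S_j)$ consists of an initial state $\xi^0$, a bounded open set $\Theta\subset\mathbb R^{\dim\xi}$, and controls $\sigma_\theta(t),a_\theta(t)$ continuous on $\overline\Theta\times[0,1]$, with the following properties:

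- the solutions $\xi_\theta$ with $\xi_\theta(0)=\xi^0$ exist on $[0,1]$, and $a_\theta(0)=a_\theta(1)=a^0$ for a fixed $a^0$;
- the mismatch $E(\theta)=\xi_\theta(1)-\xi^0$ does not vanish on $\partial\Theta$, and $\deg(E,\Theta,0)\ne0$;
- whenever $E(\theta)=0$, the closed curve $v_\theta$ is simple, that is, injective on $\mathbb R/\mathbb Z$.

The solutions with $E(\theta)=0$ are the *closed trajectories* of the family. At least one exists.

A closing family remains closing under uniformly small changes of the right-hand side and of the controls, provided that the end values of $a$ are kept. Indeed, the degree is unchanged. By compactness, each new closed curve is $C^1$-close to an old one, and hence simple. In particular, we may take the controls smooth, with $a$ constant near $t=0$ and $t=1$.

Fix a state $\xi^*$ of $(S_d)$ with position $v^*$. Let $G(a)$ be the velocity of the state at $\xi^*$ for $\sigma=1$, and let $g(a)$ be its $v$-component.

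**Lemma 3.** *Suppose that one of the following holds for a set $\mathcal A$ of control values.*

*(i) $n\ge3$, the set $\mathcal A$ is path connected, and $G(\mathcal A)$ lies in no closed half-space whose boundary passes through the origin.*

*(ii) $n=q=2$, $d=0$, $\mathcal A=\{(e,0,\dots,0):|e|=1\}$, and $g$ has degree $1$ on $\mathcal A$.*

*Then, for every ball $B$ centered at $v^*$, system $(S_d)$ has a closing family with controls in $\mathcal A$ whose closed curves lie in $B\setminus\{v^*\}$. In case (ii), both $v(t)-v^*$ and $A_0(t)$ have winding number $1$ along its closed trajectories.*

**Proof.** Call two control values *adjacent* if they are joined by a path in $\mathcal A$ whose image under $g$ lies in an open hemisphere. We seek a cyclic sequence of adjacent values $a_i$ and lengths $t_i>0$ such that

$$\sum_i t_iG(a_i)=0,\tag{3.2}$$

the vectors $G(a_i)$ span the state space, and the polygon with edges $t_ig(a_i)$ is simple.

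We use the following insertion. Cut an edge of direction $g$ at its midpoint and insert a very short edge of direction $g'\ne-g$. If the velocities span the state space, (3.2) can be restored by small changes of the other lengths. A simple polygon, or a simple arc of a polygon, remains simple. This is because some linear function increases strictly along the curve near the insertion, and distant parts remain apart.

*Case (ii).* Parametrize $\mathcal A$ by the angle $\psi$ and write $g=e^{i\varphi(\psi)}$, where $\varphi(\psi+2\pi)=\varphi(\psi)+2\pi$. Choose $\psi_0$ with $\varphi(\psi_0)=0$. On $[\psi_0,\psi_0+2\pi]$, record the successive passages of $\varphi$ to a neighboring multiple of $\pi/4$, and move the last recorded point to $\psi_0+2\pi$. Between consecutive recorded points, $\varphi$ ranges over an interval shorter than $\pi$.

We obtain a cyclic sequence of adjacent values whose angles change by $\pm\pi/4$, with total change $2\pi$. Cancelling neighboring steps of opposite sign reduces it to eight positive steps, which are realized by a regular octagon. Each cancellation is undone by an insertion. This gives the required polygon, oriented counterclockwise.

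*Case (i).* Choose a cyclic sequence of at least four adjacent values whose velocities positively span the state space. Then (3.2) has a positive solution, and every two consecutive edges form a simple arc. By nested insertions, replace each edge by a *block* that runs through the whole sequence and back. Every two consecutive blocks still form a simple arc, and the velocities within each block span the state space.

Consider two edges whose blocks are neither equal nor neighboring. Each of the two arcs between them contains a whole block. Hence, on the linear space defined by (3.2), the vector joining the end of the first edge to the beginning of the second is a surjective linear function of the lengths. The edges can meet only if this vector belongs to the span of their two directions. Since $n\ge3$, this confines the lengths to a proper subspace. A small generic change of the lengths, subject to (3.2), therefore makes the polygon simple.

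*Passage to a closing family.* Translate the polygon so that it avoids the origin, and in case (ii) surrounds it. Start in the middle of an edge. In the frozen system $\dot\xi=\sigma G(a)$, keep the control $a_i$ over an arc of length $t_i$, and traverse the path to $a_{i+1}$ over an arc of length $\delta$.

Let $\theta$ range over a small ball of changes of those lengths that correspond to a basis among the $G(a_i)$. Then $E$ is an invertible linear map plus $O(\delta)$, so its degree is nonzero for small $\delta$. The closed curves are close to the polygon. By adjacency, they are strictly monotone in some direction near each corner, so they are simple. We have a closing family for the frozen system.

In the variable $(\xi-\xi^*)/\rho$, with speed $\rho\sigma$, system $(S_d)$ tends to the frozen system as $\rho\to0$. The stability of closing families completes the proof. □

## 4. MATCHING THE DERIVATIVES ALONG A TRAJECTORY

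Let $d\le j<r$. For $Y=(v,A)$ and $c\in P_{j+1}$, write $Y+c$ for the result of adding $c$ to $A_{j+1}$.

The next lemma produces an excursion of $A_{j+1}$ that changes $A_j$ by nearly a prescribed amount. During the excursion the position hardly changes, and it moves monotonically in some direction.

**Lemma 4.** *For every $Y$, $b\in P_j$, and $\varepsilon>0$, there exist a vector $\nu$, a Lipschitz path $c:[0,1]\to P_{j+1}$ with $c(0)=0$, and Lipschitz functions $s:[0,1]\to[0,1]$ and $\omega:[0,1]\to[0,\infty)$ vanishing at both endpoints, such that, with $w(\tau)=W(Y+c(s(\tau)))$,*

$$\langle\nu,W(Y+c(s'))\rangle>0\quad(0\le s'\le1),\tag{4.1}$$

$$\Big|\int_0^{\tau'}\omega w\,d\tau\Big|<\varepsilon\quad(0\le\tau'\le1),\tag{4.2}$$

$$\Big|\int_0^1\omega\,\partial_{w}\big(A_{j+1}+c(s(\tau))\big)\,d\tau-b\Big|<\varepsilon.\tag{4.3}$$

*The same data satisfy these inequalities at all points near $Y$.*

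**Proof.** For $e$ in the closed unit ball, define $T_e\in P_{j+1}$ by

$$T_e(x)=\int_0^{\langle e,x\rangle}b(x-te)\,dt.$$

If $|e|=1$, then $\partial_eT_e=b$.

We use Browder's theorem [15]: for a continuous family of self-maps of a nonempty compact convex subset of $\mathbb R^n$, indexed by a compact interval, the pairs (parameter, fixed point) contain a connected set that projects onto the whole interval.

Fix $\varepsilon_1>0$ and apply this to $e\mapsto W(Y+\lambda T_e)$, $0\le\lambda\le1/\varepsilon_1$. All fixed points have unit length, so the continuous function

$$R(\lambda,e)=\partial_{W(Y+\lambda T_e)}T_e-b$$

vanishes on the connected set. Hence there is a polygonal path $(\lambda(s),e(s))$, $0\le s\le1$, from $\lambda=0$ to $\lambda=1/\varepsilon_1$, along which $\lambda\ge0$ and $|R|<\varepsilon_1$. Put $c(s)=\lambda(s)T_{e(s)}$ and $g_s=W(Y+c(s))$. Then

$$\partial_{g_s}c(s)=\lambda(s)\,(b+R).\tag{4.4}$$

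We claim that there are $s_1>0$ and a finite positive measure $\mu$ on $[0,s_1]$ with

$$0\notin\operatorname{conv}\{g_s:s\le s_1\},\qquad\int\lambda\,d\mu=1,\qquad\Big|\int g_s\,d\mu\Big|\le\varepsilon_1.\tag{4.5}$$

If the convex hull of all the $g_s$ omits the origin, take $s_1=1$ and place the mass $\varepsilon_1$ at $s=1$.

Otherwise, let $s_*>0$ be the first value for which $0\in\operatorname{conv}\{g_s:s\le s_*\}$. Choose a probability measure $\mu_*$ on $[0,s_*]$ with $\int g_s\,d\mu_*=0$. We have $\int\lambda\,d\mu_*>0$, because $g_s=g_0$ wherever $\lambda(s)=0$. Transport $\mu_*$ by $s\mapsto ss_1/s_*$, with $s_1<s_*$ close to $s_*$, and normalize the integral of $\lambda$. This proves (4.5).

Restrict the path to $[0,s_1]$ and rescale this interval to $[0,1]$. Strict separation in (4.5) gives (4.1). Approximate $\mu$ weakly by a nonnegative Lipschitz density $\omega_0$ vanishing at the endpoints. Let $s(\tau)$ run from $0$ to $1$ and back $M$ times at constant speed, and put $\omega=\omega_0\circ s$. Then

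$$\int_0^{\tau'}\omega w\,d\tau=\tau'\int_0^1\omega_0(s)g_s\,ds+O(1/M).$$

This gives (4.2) if $\varepsilon_1$ is small, the approximation is close, and $M$ is large. Inequality (4.3) follows from (4.4), (4.5), and the linearity of $\partial_wA_{j+1}$ in $w$. The last assertion follows by continuity and compactness. □

**Lemma 5.** *If $(S_j)$ has a closing family, then $(S_{j+1})$ has one with the same initial value of $(v,A)$. It can be chosen so that each of its closed trajectories is, in the components $v,A_0,\dots,A_j$, arbitrarily uniformly close to a closed trajectory of the given family.*

**Proof.** *Reference trajectories.* Take the given controls smooth. Write $z=A_j$ and $a'=(A_{j+1},\dots,A_r)$. The state of $(S_{j+1})$ is $\eta=(\xi,z)$.

Introduce a further parameter $\zeta$ in a small ball about zero in $P_j$. Let $\bar\xi$ solve $(S_j)$ with the controls

$$\bar\sigma=\sigma_\theta,\qquad\bar z(t)=z_\theta(t)+t\zeta,\qquad\bar a'=a'_\theta.$$

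The mismatch of $\bar\eta=(\bar\xi,\bar z)$ is $(\bar\xi(1)-\xi^0,\zeta)$. It vanishes exactly when $\zeta=0$ and $E(\theta)=0$. It is homotopic to $(E(\theta),\zeta)$ without boundary zeros, so its degree is nonzero.

Let $K$ be a compact neighborhood, inside the domain of $W$, of all the points $(\bar\eta(t),\bar a'(t))$. Below, $C$ denotes constants that depend only on $K$, $W$, and the reference family. We choose small numbers $\varepsilon,\beta,h$ in this order.

*The new controls.* Let $b$ range over the vectors of an orthonormal basis of $P_j$ and their negatives. Apply Lemma 4 at the points of $K$. By compactness, there is a cubic lattice of small step $\delta_0$ with the following property. For each node $p$ within distance $\delta_0$ of $K$ in the maximum norm, and each $b$, one set of data $(\nu,c,s,\omega)$ satisfies (4.1)–(4.3) throughout the cube $Q_p$ of half-side $3\delta_0$ centered at $p$.

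Take a Lipschitz partition of unity $\chi_p$ on $K$, supported in the concentric cubes of half-side $\delta_0$. Take Lipschitz cutoffs $0\le\kappa_p\le1$ that equal $1$ on these cubes and vanish outside the cubes of half-side $2\delta_0$. Color the nodes by their integer coordinates modulo $7$. Cubes $Q_p$ of the same color are disjoint. The number $N$ of pairs (color, $b$) **does not depend on $\varepsilon$**.

Divide $[0,1]$ into periods of length $h$. Divide each period into $N$ equal slots, one for each pair. In the middle of each slot place a *window* of length $\beta h$, where $\beta<1/(2N)$. Let $\tau\in[0,1]$ be the rescaled time in a window. Along the trajectory being constructed, put

$$Y(t)=(\eta(t),\bar a'(t)),\qquad \mu_b=\max\big\{0,\langle\dot{\bar z}-\bar\sigma\,\partial_{W(Y)}\bar A_{j+1},\,b\rangle\big\}.$$

Then $\mu_b\le C$ and

$$\bar\sigma\,\partial_{W(Y)}\bar A_{j+1}+\sum_b\mu_bb=\dot{\bar z}.\tag{4.6}$$

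Use the reference controls, except when $t$ is in a window and $Y\in Q_p$ for a node $p$ of that window's color. In that case use the data for $p$ and the window's vector $b$, and set

$$A_{j+1}=\bar A_{j+1}+c\big(\kappa_p(Y)s(\tau)\big),\qquad\sigma=\bar\sigma+\beta^{-1}\chi_p(Y)\mu_b\,\omega(\tau).\tag{4.7}$$

The resulting right-hand side is continuous in time and in the parameters, Lipschitz in $\eta$, and bounded on $K$ independently of $h$.

*Approximation.* Compute the increment over one period with the slowly varying quantities frozen. This introduces an error $o(h)$, uniformly in the parameters. Choose $\beta$ so small that the terms proportional to $\bar\sigma$ inside the windows contribute at most $\varepsilon h$.

Where $\chi_p>0$ we have $\kappa_p=1$, so (4.2) and (4.3) apply to the terms containing $\omega$. The velocity $\dot\xi$ is linear in $\dot v$, with coefficients depending only on $\eta$. By (4.2), these terms therefore change $\xi$ by at most $C\varepsilon h$. By (4.3), they change $z$ by $h\sum_b\mu_bb$, with an error at most $C\varepsilon h$.

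Let $G_j$ be the right-hand side of $(S_j)$ for $\sigma=1$. Using (4.6), we obtain, for small $h$,

$$\Big|\eta(t+h)-\eta(t)-h\big(\bar\sigma\,G_j(\eta,\bar a'),\ \dot{\bar z}\big)\Big|\le C\varepsilon h.$$

The reference trajectory satisfies the same inequality. The discrete Gronwall inequality now shows that the new trajectory exists on $[0,1]$, that $Y(t)\in K$, and that

$$|\eta(t)-\bar\eta(t)|\le C\varepsilon.\tag{4.8}$$

Applying (4.2) to part of a window also gives

$$|v(t')-v(t)|\le C\varepsilon h\quad\text{for }t,t'\text{ in one window}.\tag{4.9}$$

The controls (4.7), evaluated along the solutions, are continuous in $(\theta,\zeta,t)$ and have the required end values. By (4.8), the new mismatch has nonzero degree for small $\varepsilon$. As $\varepsilon\to0$, the new closed trajectories accumulate only at the old ones.

*Absence of self-intersections.* Consider a new closed trajectory, with time in $\mathbb R/\mathbb Z$. The function $Y(t)$ is periodic. By (4.8), there is $\delta>0$, independent of sufficiently small $\varepsilon$, such that $W(Y(t))$ varies by at most $1/2$ on every time interval of length $\delta$.

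The old closed curves are simple and form a compact family. Hence, for small $\varepsilon$, times at cyclic distance at least $\delta$ give different points of the new curve. It remains to consider an interval $[t,t']$ of positive length less than $\delta$. Call the interval between two consecutive windows a *gap*. Each gap has length at least $h/(2N)$.

Suppose that $[t,t']$ contains $l\ge1$ complete gaps. It then meets at most $2l$ windows. With $w=W(Y(t))$, we have $\langle w,\dot v\rangle\ge\frac12\min\bar\sigma$ in the gaps. By (4.9),

$$\langle w,v(t')-v(t)\rangle\ge lh\Big(\frac{\min\bar\sigma}{4N}-2C\varepsilon\Big)>0$$

for small $\varepsilon$, because $N$ is independent of $\varepsilon$.

Suppose instead that $[t,t']$ contains no complete gap. It then has length at most $2h$ and meets at most one window. If some $\kappa_p(Y)$ of this window's color is positive on the interval, then, for small $h$, the point $Y$ stays in $Q_p$ throughout. By (4.1), $\langle\nu,\dot v\rangle>0$ on the whole interval, including its parts outside the window. If there is no such $p$, the reference controls are used throughout and $\langle w,\dot v\rangle>0$.

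In every case $v(t')\ne v(t)$. The new family is therefore closing. □

After $r-d$ applications of Lemma 5, all the relations (3.1) with $i<r$ hold. The next lemma turns the data along the curve into an actual map.

**Lemma 6.** *Let $\gamma:\mathbb R/\mathbb Z\to\mathbb R^n$ be a bi-Lipschitz embedding. Let $A(t)$ be Lipschitz and periodic, with $\dot A_i=\partial_{\dot\gamma}A_{i+1}$ almost everywhere for $i<r$. Then there is $f\in C^r(\mathbb R^n;\mathbb R^q)$ with $j^rf(\gamma(t))=A(t)$. If $\gamma$ and $A$ are $C^\infty$, then $f$ can be taken $C^\infty$.*

**Proof.** Put $\Pi_t(x)=\sum_iA_i(t)(x-\gamma(t))$, each polynomial being evaluated at $x-\gamma(t)$. The sum for the time derivative telescopes:

$$\frac{\partial}{\partial t}\Pi_t(x)=\dot A_r(t)(x-\gamma(t)).\tag{4.10}$$

Integrating along the shorter arc from $t$ to $t'$ gives

$$\big|D^l(\Pi_t-\Pi_{t'})(\gamma(t'))\big|\le C|\gamma(t)-\gamma(t')|^{r+1-l},\qquad0\le l\le r.$$

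Whitney's theorem [16] states that polynomials of degree at most $r$, assigned to the points of a compact set, are the Taylor polynomials of a $C^r$ map whenever these differences are uniformly $o(\text{distance}^{\,r-l})$. This proves the first assertion.

In the smooth case, let $t(x)$ be the parameter of the point of $\gamma$ nearest to $x$. Put $f(x)=\Pi_{t(x)}(x)$ near the curve and extend by a cutoff. By (4.10), $f(x)-\Pi_t(x)=O(|x-\gamma(t)|^{r+1})$, as required. □

## 5. NONCONVERGENCE TO A UNIQUE EQUILIBRIUM

**Theorem 1.** *Let $n\ge2$, let (2.1), (2.2) be any feedback satisfying (a)–(c), and let $r\ge k+1$ be an integer. Then there is a normal problem $F\in C^r$ for which (2.2) has a false rest point or a periodic trajectory that avoids the unique equilibrium. If $V$ and the $U_i$ are $C^\infty$, then $F$ can be taken $C^\infty$.*

*In particular, no such feedback converges to an equilibrium from every initial point in every $C^r$ problem.*

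**Proof.** If some normal $C^\infty$ problem has a false rest point, we are done. Otherwise Lemma 2 applies. Regard $W=V^0/|V^0|$ as a function of $(v,A_0,\dots,A_r)$ that ignores the terms of degree above $k$.

By (c) and compactness, every sufficiently small ball $B$ centered at $v^*$ has the following property. For $v\in\overline B$ and $1/2\le|A_0|\le2$, the predicted points used in the definition of $V^0$ lie outside $\overline B$.

Take $q=n$, $d=0$, and $\mathcal A=\{(e,0,\dots,0):|e|=1\}$. The map $g$ has degree $(-1)^n$, so it is onto the sphere. Lemma 3 applies, in case (i) if $n\ge3$ and in case (ii) if $n=2$. Apply Lemma 5 $r$ times and smooth the final controls. We obtain a closed trajectory $(\gamma(t),A(t))$ of $(S_r)$ such that

$$\gamma(t)\in B\setminus\{v^*\},\qquad 1/2<|A_0(t)|<2.$$

In arc length, $\gamma$ is a simple closed $C^1$ curve, hence bi-Lipschitz. Lemma 6 gives $f\in C^r$ with $j^rf(\gamma(t))=A(t)$. If the feedback is smooth, then $\gamma$ and $A$ are smooth in arc length, and $f$ can be taken smooth.

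The loops $f(\gamma(t))=A_0(t)$ and $F_0(\gamma(t))=\gamma(t)-v^*$ are homotopic in $\mathbb R^n\setminus\{0\}$. For $n\ge3$ this space is simply connected. For $n=2$ both loops have winding number $1$, by Lemma 3 and the uniform approximation in Lemma 5.

Lemma 1 now gives a normal problem $F$ that equals $f$ near $\gamma$, and equals $F_0$ near $v^*$ and outside $B$. For $v=\gamma(t)$, induction on $i$ shows that the points $u_i$ are those used in the definition of $V^0$, since they lie outside $\overline B$. The right-hand side of (2.2) is therefore $V^0(\gamma(t),A(t))$, a positive multiple of $\dot\gamma(t)$. Thus $\gamma$, after a change of time, is a periodic trajectory. □

## 6. PERSISTENT NONCONVERGENCE IN THE PLANE

In the plane the same construction produces a barrier around the equilibrium. The barrier survives perturbations of the problem.

**Theorem 2.** *Let $n=2$. Suppose that a feedback satisfies (a)–(c) and has no false rest points in any $C^\infty$ problem. For every disc $B\subset\Omega$ centered at $v^*$, there are a concentric disc $B'$ and a nonempty open set $\mathcal U\subset C^{k+1}(\Omega;\mathbb R^2)$ with the following property. Every $F\in\mathcal U$ has exactly one equilibrium, this equilibrium lies in $B'$, and no trajectory starting outside $B$ ever enters $B'$. In particular, this occurs for some polynomial $F$.*

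**Proof.** Shrink $B$ if necessary, and take the closing family for $(S_r)$, $r=k+1$, from the proof of Theorem 1. Its initial data are $v^0$ and $A^0=(e,0,\dots,0)$. Its closed curves run counterclockwise and leave $v^0$ in the direction $w^0=W(v^0,A^0)$. Let $\mathbf n$ be the unit normal pointing to the right of $w^0$.

Since the degree is nonzero, for every small $\mu>0$ some member of the family has mismatch $(\mu\mathbf n,0,\dots,0)$. Its curve $\gamma$ ends at $v^0+\mu\mathbf n$, with Taylor data $A^0$. As $\mu\to0$, these curves approach the closed curves of the family in $C^1$.

Close $\gamma$ by the segment $I$ from its endpoint to $v^0$. Near its beginning, $\gamma$ lies ahead of the line containing $I$, and near its end it lies behind that line. Hence, for small $\mu$, the union $\Gamma=\gamma\cup I$ is a bi-Lipschitz Jordan curve in $B$ surrounding $v^*$.

Put $A=A^0$ on $I$. Relations (3.1) hold there because the higher terms of $A^0$ vanish. As in Theorem 1, Lemmas 6 and 1 give a normal problem $F_*$ with these Taylor data on $\Gamma$ and equal to $F_0$ outside $B$.

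For $F_*$, the arc $\gamma$ is a trajectory. On $I$ the direction of motion is close to $w^0$. Because $\gamma$ returns on the outer side of its starting point, trajectories cross $I$ from the inside of $\Gamma$ to the outside. Together with uniqueness of solutions, this shows that the closed region bounded by $\Gamma$ cannot be entered from outside.

Let $F$ be close to $F_*$ in $C^{k+1}$. Near $\Gamma$, the right-hand side of (2.2) is locally Lipschitz and uniformly close to that for $F_*$. The trajectory from $v^0$ therefore returns transversally to the same line at a positive offset close to $\mu$. It forms a barrier of the same kind, contained in $B$ and surrounding a fixed disc $B'$ centered at $v^*$.

Finally, $F_*=F_0$ near $v^*$ and on $\partial\Omega$, and $F_*$ has no other zeros. Every sufficiently $C^1$-close problem thus has exactly one equilibrium, and it lies in $B'$. Polynomials are dense in $C^{k+1}(\Omega;\mathbb R^2)$, which gives the last assertion. □

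## 7. NONCONVERGENCE IN SADDLE PROBLEMS

Split the variable into two nonempty groups, $v=(v_1,v_2)$. The first-order conditions for minimizing $L$ in $v_1$ and maximizing it in $v_2$ have the form (1.2) with

$$F_L=(\nabla_{v_1}L,\,-\nabla_{v_2}L).$$

No convexity of $L$ is assumed. The model problem $F_0$ corresponds to

$$L_{v^*}(v)=\tfrac12|v_1-v_1^*|^2-\tfrac12|v_2-v_2^*|^2.$$

In this class a periodic trajectory faces one more constraint: the value of $L$ must also return to its initial value. For minimization problems, this constraint is exactly what prevents the gradient flow from cycling. For saddle problems it gives no such protection.

**Theorem 3.** *Let $n\ge3$. Let a feedback with $m=0$ satisfy (a) and (b) on the Taylor data of fields $F_L$. Suppose that every $v^*\in\operatorname{int}\Omega$ is asymptotically stable for the problem $L_{v^*}$, with arrival in finite time allowed. Then, for every integer $r\ge k+2$, there is $L\in C^r$ for which (2.2) has a false rest point or a periodic trajectory containing no equilibrium.*

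**Proof.** Take $q=1$ and $d=1$. Now $A$ denotes the Taylor data of $L$, and we identify $A_1$ with $\nabla L$.

If $V$ vanishes at an interior point for some data with $A_1\ne0$, a polynomial with these data has a false rest point. We may exclude this case, as well as boundary rest points in the model problems. Put $W=V/|V|$. The degree argument in Lemma 2 uses only Taylor data of saddle fields, so it remains valid. Consequently, for every interior $v$ and every $\rho>0$, the function $W$ maps the sphere $|A_1|=\rho$, with higher terms zero, onto the unit sphere.

The state of $(S_1)$ is $(v,A_0)$, and its velocity is

$$G=\big(W,\langle A_1,W\rangle\big).$$

We show that at some interior $v$ these vectors lie in no closed half-space bounded by a hyperplane through the origin. Suppose that, at a given $v$, some $(\ell,\ell_0)\ne0$ satisfies

$$\langle\ell,W\rangle+\ell_0\langle A_1,W\rangle\ge0\quad\text{for all controls}.\tag{7.1}$$

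If $\ell\ne0$, we can choose an arbitrarily small $A_1$ with $W=-\ell/|\ell|$, which violates (7.1). Thus $\ell=0$, and $\langle A_1,W\rangle$ does not change sign at $v$.

Suppose that this happens at every interior point. The two relatively closed sets on which this product is always nonnegative, or always nonpositive, then cover $\operatorname{int}\Omega$. One of them has an interior point $v^*$. Near that point, $L_{v^*}$ is monotone in the same sense along all trajectories. But $L_{v^*}$ vanishes at $v^*$ and takes both signs arbitrarily close to it. This contradicts asymptotic stability.

Hence Lemma 3(i) applies at some interior point, with $\mathcal A$ the path-connected set of all controls having $A_1\ne0$. Lemma 5 gives a closed trajectory of $(S_r)$, and Lemma 6 realizes its data by a function $L\in C^r$. The resulting periodic trajectory lies in $\operatorname{int}\Omega$, and $\nabla L\ne0$ along it. □

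Thus, in dimension at least two, a restriction on the problem such as (1.4) cannot be removed by adding predictions or derivatives to a feedback of the class (a)–(c). For $n\ge3$ we have not shown that the periodic trajectory persists under perturbations, and we make no claim about the measure of the set of nonconvergent initial points. The theorems do not cover feedbacks with memory or explicit time dependence, or classes of problems with a prescribed bound on the derivatives.

## LITERATURE CITED

1. A.S. Antipin, On differential prediction-type gradient methods for computing fixed points of extremal mappings, *Differential Equations*, **31**, No. 11, pp. 1754–1763 (1995).
2. S. Smale, A convergent process of price adjustment and global Newton methods, *J. Math. Econom.*, **3**, pp. 107–120 (1976).
3. C. Daskalakis, N. Golowich, S. Skoulakis, and M. Zampetakis, STay-ON-the-Ridge: guaranteed convergence to local minimax equilibrium in nonconvex-nonconcave games, arXiv:2210.09769 (2022).
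4. K. Kamiya, A globally stable price adjustment process, *Econometrica*, **58**, pp. 1481–1485 (1990).
5. P.J.-J. Herings, Universally converging adjustment processes: a unifying approach, *J. Math. Econom.*, **38**, pp. 341–370 (2002).
6. Y.-P. Hsieh, P. Mertikopoulos, and V. Cevher, The limits of min-max optimization algorithms: convergence to spurious non-critical sets, *Proc. ICML* (2021).
7. D.G. Saari and C.P. Simon, Effective price mechanisms, *Econometrica*, **46**, pp. 1097–1125 (1978).
8. S. Hart and A. Mas-Colell, Uncoupled dynamics do not lead to Nash equilibrium, *Amer. Econom. Rev.*, **93**, pp. 1830–1836 (2003).
9. J. Milionis, C. Papadimitriou, G. Piliouras, and K. Spendlove, Nash, Conley, and computation: impossibility and incompleteness in game dynamics, arXiv:2203.14129 (2022).
10. A. Soleymani, G. Farina, P. Jaillet, and G. Piliouras, Homological barriers to stable learning of first-order Nash equilibria, arXiv:2611.11693 (2026).
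11. D.G. Saari, Iterative price mechanisms, *Econometrica*, **53**, pp. 1117–1131 (1985).
12. O. Biggar, C. Papadimitriou, and G. Piliouras, On the complexity of learning Nash equilibria, arXiv:2602.16016 (2026).
13. Q. Wang, Polynomial-time continuous updates for global Nash convergence in finite games, arXiv:2612.00811 (2026).
14. M. Gromov, *Partial Differential Relations*, Springer, Berlin (1986).
15. F.E. Browder, On continuity of fixed points under deformations of continuous mappings, *Summa Brasil. Math.*, **4**, pp. 183–191 (1960).
16. H. Whitney, Analytic extensions of differentiable functions defined in closed sets, *Trans. Amer. Math. Soc.*, **36**, pp. 63–89 (1934).
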